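# Sharp Limits of Community Detection for Thresholded Bipartite Networks with Implications for Knowledge Source Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Citation networks are often pruned before they are clustered, by erasing all counts below a cutoff $t$. We ask which nodes can still be classified afterwards. We work in the Poisson bipartite degree-corrected block model behind the Bi-SCORE method of Xie, Pan and Zhang, with $n$ citing and $m$ cited nodes. The answer is governed by the *horizon* $\lambda_*$, defined by $n\,\mathbb P\{\mathrm{Poisson}(\lambda_*)\ge t\}=1$. When $t/\log\log m\to\infty$, we estimate the mean matrix, clipped from below at $\lambda_*$, with uniformly vanishing relative error in polynomial time. This yields an explicit sharp threshold for each cited node. Nodes above their thresholds are all classified correctly, and no method can classify those below. If there are more cited than citing communities, some nodes need their *second* strongest link to exceed the horizon, so a node can keep polynomially many edges and still be impossible to classify. We also show that a cutoff can reduce Bi-SCORE to chance level while exact recovery remains possible.

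## 1 Introduction

Journal citation networks record how knowledge moves between fields. Xie, Pan and Zhang (2025) represent such a network as a weighted bipartite graph and model it by the Poisson degree-corrected block model (DCBM) of Zhao, Hao and Zhu (2024). They cluster it with Bi-SCORE, an extension of SCORE (Jin 2015). Their theory concerns the full matrix of counts, but their data pass through a cutoff of 40 citations. This raises a basic question: *after small counts have been erased, which journals can still be assigned to their communities, by any method?*

Related work falls into three groups. The first examines thresholding directly. Thomas and Blitzstein (2011) warn against dichotomizing weights, while Yan et al. (2018) find empirically that communities often survive a cutoff. Gallagher et al. (2024) compare weight transformations when the transformed mean has low rank.

The second gives recovery guarantees for block models, including weighted, bipartite and degree-corrected ones (Abbe and Sandon 2015; Gao et al. 2018; Xu, Jog and Loh 2020; Zhou and Amini 2020). Recently, Arts (2026) and Qing (2026) gave sufficient conditions for exact recovery in the Poisson DCBM and the binary bipartite DCBM, respectively. Jin and Wang (2025) adapt SCORE to a logistic link.

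The third concerns incomplete matrices. Liu et al. (2024) study completion from entries above a threshold, and Fang, Liu and Zhang (2026) fit a censored Gaussian block model. Borgs et al. (2017) bound the additive entrywise error of sparse matrix estimation.

These results do not answer the question, for two reasons. A cutoff destroys the product form of the mean, on which degree correction relies. It also spreads the edge probabilities over exponentially many orders of magnitude in $t$. The entries that distinguish two communities may then be far smaller than the error in an additive guarantee.

We overcome both obstacles with a procedure called Thin-and-Zoom. It uses binomial thinning, which commutes with the cutoff, to create near copies of every node. It then estimates the matrix one scale at a time. Together with a matching lower bound, this gives what is, to our knowledge, the first sharp classification threshold for a DCBM under a growing cutoff. The algorithm needs no rank condition, no lower bound on the degree parameters and no knowledge of the numbers of communities.

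Section 2 describes the motivating network. Section 3 presents the model, the algorithm and the theory. Section 4 works out an example, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2 The Cutoff in the Journal Citation Network

The network of Xie, Pan and Zhang has 8 citing and 334 cited journals, and 1,063 of its 2,672 cells are edges. We read their rule $A_{ij}\ge40$ as applying to each cell. We have not examined the raw data.

Their "Natural Science" subcommunity shows why the rule matters. Of its 25 journals, 22 have total weight below 80, so each of these has at most one count that reaches 40. Suppose that column $j$ of a matrix $Y$ has a single nonzero entry, in row $i$. The singular vectors then satisfy $\widehat V_{jk}=Y_{ij}\widehat U_{ik}/\widehat\sigma_k$, so the Bi-SCORE ratios of $j$ depend only on $i$. All journals whose one surviving edge comes from the same citing journal receive the same ratios. This may explain why *Statistical Methodology* is grouped with the *Astronomical Journal*. Our results determine when such confusion is unavoidable.

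## 3 Methodology

### 3.1 Thresholded Bipartite DCBM

The $n$ rows have labels $c^r_i\in\{1,\dots,K\}$, and the $m$ columns have labels $c^c_j\in\{1,\dots,L\}$, where $L\ge2$. The counts are independent, with

$$A_{ij}\sim\mathrm{Poisson}(\Omega_{ij}),\qquad \Omega_{ij}=\theta_i\gamma_jB_{c^r_ic^c_j}.$$

The parameters $\theta_i,\gamma_j>0$ and $B_{kl}\ge0$ are deterministic and unknown. We rescale $B$ so that the largest degree parameter in each community is 1. For a known integer $t$, we observe only

$$Y_{ij}=A_{ij}\,\mathbb I(A_{ij}\ge t).$$

The goal is to recover the column labels. All parameters may depend on $m$, and limits are taken as $m\to\infty$.

Write $\pi(\lambda)=\mathbb P\{\mathrm{Poisson}(\lambda)\ge t\}$. The **horizon** $\lambda_*$ is the solution of

$$n\,\pi(\lambda_*)=1.$$

A Poisson variable with integer mean $t$ has median $t$ (Choi 1994). Hence $\pi(t)\ge1/2$, and $\lambda_*\le t$ for $n\ge2$. The horizon can lie well below the cutoff. For $t=40$, it is about 33 when $n=8$ and about 23 when $n=1000$.

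### 3.2 Algorithm

We write $\vee$ and $\wedge$ for maximum and minimum, and $x_+=x\vee0$, applied entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Put

$$h=\lceil\log^2m\rceil,\qquad \delta=\Big(\frac{\log\log m}{t\wedge\log m}\Big)^{1/3}.$$

With $p$ the constant in Assumption 2 below, set

$$\varepsilon_1=h^{-3},\quad \varepsilon_{k+1}=\varepsilon_k^{p+5}\ (k=1,2,3),\quad \nu=\lceil m\varepsilon_2^{p+2}\rceil,\quad u_s=2^{-s},\quad S=\lfloor\log_2(n\varepsilon_4)\rfloor.$$

For $A\sim\mathrm{Poisson}(\lambda)$, let $f(\lambda)=\mathbb E\{(A\wedge6h)\mathbb I(A\ge t)\}/(6h)$. To *thin* an entry $y$ by a factor $q$ means to draw a $\mathrm{Binomial}(y,q)$ variable and reset it to zero if it is below $t$.

**Algorithm 1 (Thin-and-Zoom).** *Input:* $Y,t,p$ and a cell $(i_0,j_0)$. *Output:* $\widehat\Omega_{i_0j_0}$.

1. If $t>h$, return $Y_{i_0j_0}\vee t$. If $Y_{i_0j_0}>2h$, return $Y_{i_0j_0}$.
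2. Give $i_0$ and $j_0$ the factor 1 and the group $h+1$. Independently give every other node a uniform group in $\{1,\dots,h\}$ and a factor $e^{-U}$, with $U$ uniform on $[0,h]$. Thin each entry independently by the product of its row and column factors, obtaining $Y'$. Put $G=(Y'\wedge6h)/(6h)$.
3. Set $\widehat P^0_{ij}=1$. For $s=1,\dots,S$, put $u=u_{s-1}$ and treat each pair $(i,j)$ whose two groups exceed $s$. If $\widehat P^{s-1}_{ij}>2u$, set $\widehat P^s_{ij}=\widehat P^{s-1}_{ij}$. Otherwise:
   - Let $\mathcal C$ be the columns $j'$ of group $s$ with $\widehat P^{s-1}_{ij'}\le4u$.
   - Let $\mathcal R$ be the rows $i'$ of group $s$ with $\widehat P^{s-1}_{i'j'}\le8u$ for all $j'\in\mathcal C\cup\{j\}$.
   - Take a best Frobenius approximation of rank at most $\varepsilon_3^{-2}$ to $G_{\mathcal R\times\mathcal C}$. Clip its entries to $[0,9u]$, obtaining $\widetilde P$.
   - Let $\mathcal N$ be the $\nu$ columns $j'\in\mathcal C$ with the smallest $\sum_{i'\in\mathcal R}(G_{i'j}-\widetilde P_{i'j'})^2$.
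   - Set $\widehat P^s_{ij}=u_s\vee\nu^{-1}\sum_{j'\in\mathcal N}G_{ij'}$.
4. Return $f^{-1}\{\widehat P^S_{i_0j_0}\wedge f(3h)\}$.

If a step cannot be carried out, the algorithm returns $\lambda_*$.

For nonnegative vectors $x$ and $y$, define

$$d(x,y)=\min_{s\ge0}\|x-(y-s)_+\|_\infty .$$

On a logarithmic scale clipped at the horizon, $(y-s)_+$ is the result of lowering the degree parameter of a column with profile $y$.

**Algorithm 2 (Clustering).**

1. Run Algorithm 1 on every cell, and put $\widehat X_j=\{\log(\widehat\Omega_{\cdot j}/\lambda_*)\}_+$.
2. Say that column $j'$ *covers* column $j$ if $d(\widehat X_j,\widehat X_{j'})\le4\delta$. Start with no anchors. While some column is covered by no anchor, make such a column with the largest $\|\widehat X_j\|_\infty$ a new anchor.
3. Assign each column covered by exactly one anchor to that anchor's cluster. Leave the others unassigned.

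**Remark 1.** Both algorithms take polynomial time. Several ingredients are established tools: Poisson thinning, singular value truncation (Chatterjee 2015), neighborhood averaging (Zhang, Levina and Zhu 2017; Borgs et al. 2017) and splitting into independent blocks (Zhou and Amini 2020). Our contribution is the way they are combined. Step 2 supplies comparable nodes for arbitrary degree parameters, and Step 3 keeps large entries from contaminating small ones.

### 3.3 Theoretical Property

We begin with two assumptions.

**Assumption 1.** We have $t/\log\log m\to\infty$. For a constant $a\ge1$, we have $m^{1/a}\le n\le m$ and $\max_{k,l}B_{kl}\le m^a$.

This implies that $\delta\to0$ and $t\delta^2/\log\log m\to\infty$.

**Assumption 2.** There is an integer constant $p\ge1$ such that the following holds for every $\varepsilon\in[e^{-\sqrt{\log m}},1/\log m]$. Each row community has at least $\varepsilon^pn$ nodes with $\theta_i\ge e^{-\varepsilon}$. Each column community has at least $\varepsilon^pm$ nodes with $\gamma_j\ge e^{-\varepsilon}$.

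Thus the largest degree parameter of a community is not an isolated outlier, and the smaller ones are unrestricted. The uniform labels and degree parameters simulated by Xie, Pan and Zhang satisfy this with $p=2$, with probability tending to one.

The first proposition shows that a new method is needed. For $K=L=2$, Bi-SCORE divides the second right singular vector by the first, truncates the ratios at $\pm\log m$, and applies 2-means.

**Proposition 1.** *Let $n=m$ be a multiple of 4, let $t\to\infty$, and let*

$$B=3t\begin{pmatrix}1&0.9\\0.9&1\end{pmatrix}.$$

*On each side, let a quarter of the nodes have each combination of community and degree parameter in $\{1,1/2\}$. The fraction of columns misclustered by Bi-SCORE applied to $Y$ tends to $1/2$ in probability.*

Appendix A.1 contains the proof, which shows that Bi-SCORE splits the nodes by degree. Under Assumption 1, Theorem 2 below gives exact recovery in the same example. The next proposition justifies the thinning step.

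**Proposition 2.** *Thin the entries of $Y$ independently by fixed factors $q_{ij}\in(0,1]$. The result has the law of the thresholded network with Poisson means $q_{ij}\Omega_{ij}$.*

Appendix A.2 contains the proof. We can therefore lower any node's degree parameter without knowing the erased counts. This leads to the estimation guarantee.

**Proposition 3.** *Under Assumptions 1 and 2, for large $m$, with probability at least $1-1/m$,*

$$\max_{i,j}\Big|\log\frac{\widehat\Omega_{ij}}{\Omega_{ij}\vee\lambda_*}\Big|\le\delta .$$

Appendix A.3 contains the proof. The bound covers cells whose chance of surviving is only $n^{-1+o(1)}$.

To turn estimation into classification, define the *margin* of column $j$ at level $\lambda>0$ by

$$\Delta_j(\lambda)=\min_{l\ne c^c_j}\ \min_{0<\gamma\le1}\ \max_{k}\Big|\log\frac{(\gamma_jB_{kc^c_j})\vee\lambda}{(\gamma B_{kl})\vee\lambda}\Big| .$$

It vanishes exactly when a member of another community could have the same means above level $\lambda$.

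**Assumption 3.** Every column with $\gamma_j=1$ has $\Delta_j(\lambda_*)>8\delta$.

This says that the cutoff does not hide an entire community inside another. We can now state the main theorem.

**Theorem 1.** *Under Assumptions 1–3, the following hold for large $m$.*

*(a) With probability at least $1-1/m$, Algorithm 2 returns exactly $L$ clusters, contained in distinct true communities, and it assigns every column with $\Delta_j(\lambda_*)>8\delta$.*

*(b) Suppose that $\Delta_j(e^{-\delta}\lambda_*)=0$. Then $j$ can be moved to another community, with a new $\gamma_j$, so that Assumptions 1–3 still hold and the law of $Y$ changes by at most $e^{-t\delta^2/3}=o(1)$ in total variation. If each member of a set $J$ of such columns is moved independently with probability $1/2$, every estimator mislabels at least $(1/2-o(1))|J|$ of them in expectation, even if it knows both candidate parameter values for each one and all other parameters.*

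Appendix A.4 contains the proof. We call the columns in (b) *undecidable*.

For generic $B$, the two parts meet at an explicit threshold. Let $K\ge2$ and $B=\rho\bar B$, where $\rho$ may depend on $m$. Suppose that $\bar B$ is fixed and positive, with a unique largest entry in each column and no vanishing $2\times2$ minor.

Let $k(l)$ be the row containing the largest entry of column $l$. Let $\chi_l>1$ be the ratio of its largest entry to its second largest. Call distinct communities $l,l'$ *rivals* if $k(l)=k(l')$, and put

$$\chi^*_l=\max_{l'\text{ a rival of }l}\ (\chi_l\wedge\chi_{l'}),$$

with $\chi^*_l=1$ if $l$ has no rival. The *peak* of column $j$ is $M_j=\max_i\Omega_{ij}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $B$ as above, and fix $\xi>0$. Suppose that each community contains a column satisfying*

$$M_j\ge e^{\xi}\,\chi^*_{c^c_j}\lambda_*. \tag{1}$$

*Then, with probability tending to one, Algorithm 2 makes no wrong assignment and assigns every column satisfying (1). For large $m$, every column with*

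$$M_j\le e^{-\xi}\,\chi^*_{c^c_j}\lambda_* \tag{2}$$

*is undecidable. Moreover, every column with $M_j\ge e^\xi\lambda_*$ has at least $e^{c(t\wedge\log m)}$ surviving edges in expectation, for a constant $c>0$.*

Appendix A.5 contains the proof. In particular, the transition to exact recovery occurs at $\min_jM_j/(\chi^*_{c^c_j}\lambda_*)=1$.

When $L>K$, rivals must exist, and at least $L-K$ communities have $\chi^*_l=\chi_l$. Their members can be classified only when the second strongest link, $M_j/\chi_l$, exceeds the horizon. If also $t\asymp\log m$, a column with peak $\sqrt{\chi_l}\,\lambda_*$ in such a community is undecidable despite having polynomially many edges.

**Remark 2.** When $t>h$, the proofs of Proposition 3, Theorem 1 and the thresholds (1)–(2) use neither Assumption 2 nor the lower bound on $n$. These results then hold for every $2\le n\le m$, including a fixed number of citing journals.

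## 4 Example

Take the matrix from the first simulation scenario of Xie, Pan and Zhang,

$$\bar B=\begin{pmatrix}1.0&0.1&0.2\\0.3&0.9&0.1\end{pmatrix}.$$

| Community $l$ | $k(l)$ | $\chi_l$ | Rival | Critical peak |
|---|---|---|---|---|
| 1 | 1 | $10/3$ | 3 | $2\lambda_*$ |
| 2 | 2 | $9$ | none | $\lambda_*$ |
| 3 | 1 | $2$ | 1 | $2\lambda_*$ |

Let the communities be balanced and the degree parameters be spread uniformly over $[1/2,1]$. Suppose that Assumption 1 holds and $\rho/\lambda_*\to r$.

If $r>20$, Algorithm 2 recovers all column labels. If $10<r<20$, every column has a diverging expected number of edges, and communities 1 and 2 are recovered completely. However, a limiting fraction $20/r-1$ of community 3 is undecidable. These columns look exactly like low-degree members of community 1. As usual in the DCBM, the range of the degree parameters is not assumed known to the analyst.

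## 5 Discussion

For classifying a cited node, a growing cutoff acts like a noiseless observation of $\Omega\vee\lambda_*$. What matters is whether the node's clipped profile could come from another community. A large number of surviving edges does not rule this out, and such nodes should be reported as unassigned.

Three limitations suggest further work. First, the guarantees are asymptotic. The tuning constants are high powers of $\log m$, chosen for the proof, and we have run no simulations. Second, the value of the horizon depends on the Poisson tail, so overdispersed counts need a separate analysis. Third, we assume $n\le m$. When citing nodes are far more numerous, they may have too few edges to be compared with one another, and the threshold remains open.

## Appendix A Proofs

Inequalities below are asserted for large $m$. An event is *overwhelmingly likely* if its failure probability is smaller than every fixed power of $1/m$. All such bounds are uniform, so they survive unions of polynomially many events.

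### A.1 Proof of Proposition 1

We have $\mathbb EY_{ij}=\Omega_{ij}\mathbb P(A_{ij}\ge t-1)$. The ratios $\Omega_{ij}/t$ take the values $3,\,2.7,\,1.5,\,1.35,\,0.75$ and $0.675$. Hence $\mathbb EY/t$ is constant on 16 equal blocks, and its matrix of block values tends to

$$\frac32\begin{pmatrix}2&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0.9\\0.9&1\end{pmatrix}.$$

The first factor is indexed by degree and the second by community.

Since $1.9(\sqrt2-1)>0.1(\sqrt2+1)$, the two leading singular values are simple, with right singular vectors proportional to $(1\pm\sqrt2,1)\otimes(1,1)$. The ratio vector of $\mathbb EY$ therefore approaches, uniformly and up to sign, a vector $R$ with two distinct values determined by $\gamma_j$.

Let $D=Y-\mathbb EY$. Its entries are independent and centered, with fourth moments $O(t^4)$. Thus

$$\mathbb E\|D\|^4\le\mathbb E\operatorname{tr}\{(DD^\top)^2\}=O(m^3t^4).$$

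By the Davis–Kahan bound (Yu, Wang and Samworth 2015), a symmetric perturbation $E$ moves a unit eigenvector by at most $2^{3/2}\|E\|/\text{gap}$, up to sign. Apply this to $(\mathbb EY)^\top\mathbb EY$ and $Y^\top Y$. The gaps have order $m^2t^2$, and the perturbation is $O_P(m^{7/4}t^2)$. With suitable signs, $\|\widehat V_{\cdot k}-V_{\cdot k}\|^2=O_P(m^{-1/2})$ for $k=1,2$.

As $V_{j1}\asymp m^{-1/2}$, only $O_P(m^{1/2})$ indices have $|\widehat V_{j1}-V_{j1}|>V_{j1}/2$. Each contributes $O(\log^2m)$ to the squared error of the truncated ratios $\widehat R$. The others contribute $O_P(m^{1/2})$ in total. Hence $\|\widehat R-R\|^2=o_P(m)$.

The 2-means solution is at least as close to $\widehat R$ as $R$ is, so it lies within $2\|\widehat R-R\|$ of $R$. Its clusters therefore agree with the degree classes outside $o_P(m)$ columns. Each degree class is evenly divided between the communities. ∎

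### A.2 Proof of Proposition 2

Given $A_{ij}$, draw $A'_{ij}\sim\mathrm{Binomial}(A_{ij},q_{ij})$. These variables are independent and Poisson with means $q_{ij}\Omega_{ij}$. If $A_{ij}\ge t$, then $A'_{ij}\mathbb I(A'_{ij}\ge t)$ is a thinning of $Y_{ij}$. If $A_{ij}<t$, both this variable and the thinning of $Y_{ij}$ are zero. ∎

### A.3 Proof of Proposition 3

We first establish four lemmas. Let $\psi(x)=x-1+e^{-x}$. This function increases on $[0,\infty)$ and is at least $x^2/3$ on $[0,1]$.

**Lemma A.1.** *Let $A\sim\mathrm{Poisson}(\lambda)$.*

*(i) If $\lambda\le t$ and $x\ge0$, then $\pi(e^{-x}\lambda)\le e^{-t\psi(x)}\pi(\lambda)$.*

*(ii) If $b>0$ and $0<x\le1$, then $\mathbb P\big\{|\log\frac{A\vee b}{\lambda\vee b}|>x\big\}\le2e^{-bx^2/8}$.*

*(iii) If $t\le h$ and $\lambda>0$, then $\pi(\lambda)/(6h)\le f(\lambda)\le\pi(\lambda)\le\lambda$ and $0<\lambda f'(\lambda)/f(\lambda)\le h$. The last ratio is at least $1/2$ when $\lambda\le3h$.*

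*Proof.* (i) At any integer $k\ge t$, the ratio of the two Poisson probabilities is $\exp\{-kx+\lambda(1-e^{-x})\}\le e^{-t\psi(x)}$.

(ii) An upward deviation requires $A>(1+x)(\lambda\vee b)$. A downward deviation requires $\lambda>b$ and $A<(1-x/2)\lambda$. Apply the Chernoff bounds.

(iii) The first chain follows from the definition of $f$ and Markov's inequality. Put $T=6h$ and $Z=\mathbb E\{A\,\mathbb I(t<A\le T)\}$. Using $\lambda\frac{d}{d\lambda}\mathbb E\phi(A)=\mathbb E[A\{\phi(A)-\phi(A-1)\}]$, we obtain

$$Tf=t\,\mathbb P(A=t)+Z+T\,\mathbb P(A>T),\qquad T\lambda f'=t^2\,\mathbb P(A=t)+Z .$$

Thus $0<\lambda f'\le tf$. If $\lambda\le T/2$, a geometric series gives $\mathbb P(A>T)\le\mathbb P(A=T)\le Z/T$. Hence $f\le2\lambda f'$. ∎

**Lemma A.2.** *Consider independent centered variables bounded by 1 in absolute value, with variances at most $v$. Let $N\le m$ and $Nv\ge h$. Let $D$ be a sum of at most $N$ of them, or a matrix of them with at most $N$ rows and $N$ columns. Then $\|D\|\le\sqrt{Nvh}$ is overwhelmingly likely.*

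*Proof.* The scalar and matrix Bernstein inequalities (Tropp 2012, Theorem 1.6) give $\mathbb P(\|D\|\ge x)\le2N\exp\{-x^2/(2Nv+2x/3)\}$. At $x=\sqrt{Nvh}$, this is at most $2me^{-3h/8}$. ∎

For the next two lemmas, assume $t\le h$, and run Steps 2–3 of Algorithm 1 whatever the outcome of Step 1. Note that $1\le S\le h$ and

$$1/\varepsilon_4\le nu_S\le2/\varepsilon_4. \tag{3}$$

Let $\theta'_i$ and $\gamma'_j$ be the degree parameters multiplied by their factors. By Proposition 2, given the factors and groups, the $G_{ij}\in[0,1]$ are independent with means

$$P_{ij}=f(\theta'_i\gamma'_jB_{c^r_ic^c_j}).$$

The *position* of row $i$ is $(\log\theta'_i)\vee(-h)$. Two rows are *$\varepsilon$-twins* if they share a community and their positions differ by at most $\varepsilon$. Define the same notions for columns.

**Lemma A.3.** *(i) Let $\varepsilon\in\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$ and $v\ge u_S$. If $i,i'$ are $\varepsilon$-twins and $P_{ij}\le v$, then $|P_{i'j}-P_{ij}|\le3h\varepsilon v$. The same holds for column twins.*

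*(ii) It is overwhelmingly likely that, for $\varepsilon\in\{\varepsilon_1,\varepsilon_2\}$, each group $1,\dots,h$ contains at least $4n\varepsilon^{p+2}$ $\varepsilon$-twins of every row and $4m\varepsilon^{p+2}$ $\varepsilon$-twins of every column.*

*Proof.* (i) By Lemma A.1(iii), the function $x\mapsto\log\{f(e^x\gamma'_jB_{kl})\vee n^{-1}\}$ is $h$-Lipschitz. It is constant for $x\le-h$, since $e^{-h}m^a<1/n$. Therefore $|P_{i'j}-P_{ij}|\le(e^{h\varepsilon}-1)v+1/n$, which is at most $3h\varepsilon v$ by (3).

(ii) Fix a row and condition on its position $x\in[-h,0]$. Consider another row $i'\ne i_0$ of its community with $\theta_{i'}\ge e^{-\varepsilon/2}$. It becomes an $\varepsilon$-twin if its variable $U$ satisfies $|U+x|\le\varepsilon/2$. It does so and lands in a specified group with probability at least $\varepsilon/(2h^2)$. By Assumption 2, the number of twins in that group dominates a binomial variable with mean at least

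$$\{n(\varepsilon/2)^p-2\}\frac{\varepsilon}{2h^2}\ge8n\varepsilon^{p+2}\ge h .$$

The Chernoff bound and a union bound finish the proof for rows. The proof for columns is identical. ∎

**Lemma A.4.** *It is overwhelmingly likely that, for every $s\le S$ and all $i,j$ in groups greater than $s$,*

$$\Big|\log\frac{\widehat P^s_{ij}}{P_{ij}\vee u_s}\Big|\le\frac1h. \tag{4}$$

*Proof.* Condition on factors and groups satisfying Lemma A.3(ii). We use induction on $s$. The case $s=0$ is immediate.

The matrix $\widehat P^{s-1}$ depends only on entries of $G$ whose row or column lies in a group less than $s$. Condition on these entries, and suppose that (4) holds at $s-1$. Stage $s$ reads only entries whose two groups are at least $s$, so their law is unaffected.

Fix $(i,j)$. If $\widehat P^{s-1}_{ij}>2u$, then $P_{ij}>u$, and (4) carries over. Otherwise, the induction hypothesis gives $P_{ij}\le3u$ and $P_{ij'}\le5u$ for $j'\in\mathcal C$. It also bounds $P$ by $v:=9u$ on $(\mathcal R\cup\{i\})\times(\mathcal C\cup\{j\})$.

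Combining the first two bounds with Lemma A.3(i) and (4), we see that $\mathcal C$ contains every $\varepsilon_2$-twin of $j$ in group $s$. Likewise, $\mathcal R$ contains every $\varepsilon_1$-twin of $i$ in group $s$. Below, matrices are restricted to $\mathcal R\times\mathcal C$ and column vectors to $\mathcal R$.

*Step 1: most columns are denoised accurately.* Assumption 2 gives $L\le h^p$. Hence $\mathcal C$ splits into at most $L(h/\varepsilon_3+1)\le r:=\varepsilon_3^{-2}$ classes of mutual $\varepsilon_3$-twins. Replace each column of $P$ by a representative of its class. This gives a matrix $P^\circ$ of rank at most $r$ with $\|P-P^\circ\|_F\le3h\varepsilon_3v\sqrt{nm}$.

Let $\bar G$ be the best approximation to $G$ of rank at most $r$. Expanding $\|G-\bar G\|_F^2\le\|G-P^\circ\|_F^2$ gives

$$\|\bar G-P^\circ\|_F^2\le2\langle G-P^\circ,\bar G-P^\circ\rangle\le2\big(\sqrt{2r}\,\|G-P\|+\|P-P^\circ\|_F\big)\|\bar G-P^\circ\|_F .$$

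Clipping cannot increase the distance to $P$, and Lemma A.2 gives $\|G-P\|^2\le mvh$. Using (3),

$$\|\widetilde P-P\|_F^2\le16rmvh+162h^2\varepsilon_3^2nmv^2\le\varepsilon_3nmv^2 .$$

Put $\eta=\varepsilon_2nv^2$, and call $j'\in\mathcal C$ *good* if $\|\widetilde P_{\cdot j'}-P_{\cdot j'}\|^2\le\eta$. At most $m\varepsilon_3/\varepsilon_2\le\varepsilon_2^2\nu$ columns are not good.

*Step 2: the good selected columns are close to column $j$.* The vector $G_{\cdot j}$ is independent of $\widetilde P$. By Lemma A.2 and (3), for all $j'\in\mathcal C$,

$$2|\langle G_{\cdot j}-P_{\cdot j},P_{\cdot j}-\widetilde P_{\cdot j'}\rangle|\le2v\sqrt{nvh}\le\eta .$$

Apart from a term not depending on $j'$, the selection criterion is therefore within $\eta$ of $\|P_{\cdot j}-\widetilde P_{\cdot j'}\|^2$.

The set $\mathcal C$ contains at least $2\nu$ $\varepsilon_2$-twins of $j$, and at least $\nu$ of them are good. By Lemma A.3(i), each good twin has $\|P_{\cdot j}-P_{\cdot j'}\|^2\le\eta$, and hence $\|P_{\cdot j}-\widetilde P_{\cdot j'}\|^2\le4\eta$. Every $j'\in\mathcal N$ must then have $\|P_{\cdot j}-\widetilde P_{\cdot j'}\|^2\le6\eta$. If it is also good, then

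$$\|P_{\cdot j}-P_{\cdot j'}\|^2\le12\eta .$$

*Step 3: they are also close in row $i$.* Fix a good $j'\in\mathcal N$. The set $\mathcal R$ contains at least $4n\varepsilon_1^{p+2}$ $\varepsilon_1$-twins of $i$. One of them, $i'$, must satisfy

$$|P_{i'j}-P_{i'j'}|^2\le\frac{12\eta}{4n\varepsilon_1^{p+2}}=3\varepsilon_1^3v^2 .$$

Two applications of Lemma A.3(i) give $|P_{ij}-P_{ij'}|\le7h\varepsilon_1v$.

*Step 4: averaging.* The entries $G_{ij'}$ with $j'\in\mathcal C$ are independent of $\mathcal N$. Also, $\nu v\ge\varepsilon_2^{p+2}/\varepsilon_4\ge1/\varepsilon_3$. We bound the noise by Lemma A.2, the good columns by Step 3, and the remaining columns by their number:

$$\Big|\frac1\nu\sum_{j'\in\mathcal N}G_{ij'}-P_{ij}\Big|\le v\sqrt{h\varepsilon_3}+7h\varepsilon_1v+\varepsilon_2^2v\le\frac{9v}{h^2}\le\frac{u_s}h .$$

Since $x\mapsto\log(x\vee u_s)$ is $(1/u_s)$-Lipschitz, (4) follows. A union bound over $(i,j,s)$ completes the induction. ∎

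*Proof of Proposition 3.* It suffices to show that the bound is overwhelmingly likely at a given cell, whose subscripts we omit. Note that $h\delta^2\ge(\log m)^{4/3}$.

Suppose that $t>h$. The output is $A\vee t$. By Lemma A.1(ii), it is overwhelmingly likely to be within a factor $e^{\delta/2}$ of $\Omega\vee t$. Lemma A.1(i) gives $\pi(e^{-\delta/2}t)\le e^{-t\delta^2/12}<1/n$. Thus $e^{-\delta/2}t\le\lambda_*\le t$, which proves the claim.

Suppose that $t\le h$. By Lemma A.1(ii), we may assume that $A\vee h$ is within a factor $e^\delta$ of $\Omega\vee h$. If $Y>2h$, then $\Omega>h\ge\lambda_*$, and the output $Y=A$ has the required accuracy.

Otherwise $\Omega\le3h$. Define $\lambda^\dagger=f^{-1}(u_S)$. Since

$$f(\lambda_*)\le1/n\le u_S\le1/(12h)\le f(t),$$

we have $\lambda_*\le\lambda^\dagger\le t$. By Lemma A.4, $\widehat P^S\wedge f(3h)$ is within a factor $e^{1/h}$ of $f(\Omega\vee\lambda^\dagger)$. By Lemma A.1(iii), the output is within a factor $e^{2/h}$ of $\Omega\vee\lambda^\dagger$.

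Finally, put $x=\log(\lambda^\dagger/\lambda_*)$. Lemma A.1 and (3) give

$$t\psi(x)\le\log\{n\pi(\lambda^\dagger)\}\le\log(12h/\varepsilon_4)=O(\log\log m)=o(t\delta^2).$$

Hence $x\le\delta/2$, and the total logarithmic error is at most $2/h+\delta/2\le\delta$. ∎

### A.4 Proof of Theorem 1

(a) Let $X_j=\{\log(\Omega_{\cdot j}/\lambda_*)\}_+$, with $\log0=-\infty$. Let $T_l$ be this vector for a column of community $l$ with degree parameter 1, which we call a top column. For $j$ in community $l$, we have $X_j=(T_l+\log\gamma_j)_+$. Consequently,

$$d(X_j,T_l)=0,\qquad\|T_l-X_j\|_\infty=\|T_l\|_\infty-\|X_j\|_\infty. \tag{5}$$

The map $z\mapsto(z+\log\theta_i)_+$ is 1-Lipschitz, so the largest difference between two profiles occurs in a row with $\theta_i=1$. Hence

$$\Delta_j(\lambda_*)=\min_{l\ne c^c_j}d(X_j,T_l).$$

Work on the event of Proposition 3, where $\|\widehat X_j-X_j\|_\infty\le\delta$ for all $j$. We show by induction that the anchors lie in distinct communities, and that an anchor $j'$ in community $l$ satisfies $\|X_{j'}-T_l\|_\infty\le2\delta$.

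The function $d$ is 1-Lipschitz in each argument. Any anchor with the stated property therefore satisfies, for every $j$,

$$|d(\widehat X_j,\widehat X_{j'})-d(X_j,T_l)|\le4\delta .$$

It covers all of its own community. It covers no column of another community whose margin exceeds $8\delta$.

The next anchor $j'$ thus belongs to a community $l$ that has no anchor yet. By Assumption 3, a top column of $l$ is still uncovered. The selection rule gives $\|X_{j'}\|_\infty\ge\|T_l\|_\infty-2\delta$, and (5) completes the induction.

The loop therefore stops with exactly one anchor in each community. Every column is covered by its own community's anchor, so no assignment is wrong. Every column with margin above $8\delta$ is covered by no other anchor, so it is assigned.

(b) Move $j$ to a pair $(l,\gamma)$ attaining $\Delta_j(e^{-\delta}\lambda_*)=0$. In each row, the old and new means are either equal or both at most $e^{-\delta}\lambda_*$. In the latter case, both laws put mass at least $1-\pi(e^{-\delta}\lambda_*)$ on zero. By Lemma A.1(i), the total variation distance is at most

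$$n\,\pi(e^{-\delta}\lambda_*)\le e^{-t\psi(\delta)}\le e^{-t\delta^2/3}.$$

The margin is nonincreasing in $\lambda$, so $\Delta_j(\lambda_*)=0$. It is also 1-Lipschitz in $\log\gamma_j$. Assumption 3 therefore forces $\gamma_j<e^{-8\delta}<e^{-1/\log m}$. Removing any such columns from their communities affects neither the normalization nor Assumption 2. Assumptions 1 and 3 depend only on $n,m,t$ and $B$, so they also persist.

For the last claim, fix $j\in J$ and condition on all other moves. Determining its label is a test between two equally likely laws at total variation distance at most $e^{-t\delta^2/3}$. The error probability is at least $(1-e^{-t\delta^2/3})/2$. Summing over $J$ proves the claim. ∎

### A.5 Proof of Theorem 2

Put $w_{kl}=\log(\bar B_{k(l)l}/\bar B_{kl})$. Then $w_{k(l)l}=0$ and $\min_{k\ne k(l)}w_{kl}=\log\chi_l$. On the rows with $\theta_i=1$, a column of community $l$ with peak $e^x\lambda_*$ has profile $(x-w_{\cdot l})_+$.

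Let $g$ be the minimum of $\xi$, all $\log\chi_l$, and all $|w_{kl}-w_{kl'}|$ with $l,l'$ rivals and $k\ne k(l)$. The condition on the minors gives $g>0$.

*Columns satisfying (1).* Let $x\ge\log\chi^*_l+\xi$. Suppose that, for some $l'\ne l$ and some $x'$,

$$\|(x-w_{\cdot l})_+-(x'-w_{\cdot l'})_+\|_\infty<g/2 .$$

Comparing largest entries gives $x'>0$ and $|x-x'|<g/2$. Hence

$$\|(x-w_{\cdot l})_+-(x-w_{\cdot l'})_+\|_\infty<g. \tag{6}$$

However, some $k$ satisfies both $|w_{kl}-w_{kl'}|\ge g$ and $w_{kl}\wedge w_{kl'}\le x-g$. If $l'$ is not a rival of $l$, take $k=k(l)$. If it is, take $k\ne k(l)$ with $w_{kl}\wedge w_{kl'}=\log(\chi_l\wedge\chi_{l'})$. The two vectors in (6) differ by at least $g$ in this coordinate, a contradiction.

Thus (1) implies $\Delta_j(\lambda_*)\ge g/2>8\delta$. Top columns satisfy (1), so Assumption 3 holds, and Theorem 1(a) applies.

*Columns satisfying (2).* Let $l=c^c_j$. Suppose first that $l$ has no rival. Then all means of $j$ are at most $e^{-\xi}\lambda_*$. Every other community has top peak above $\lambda_*$, so it admits a column with peak $M_j$. Hence $\Delta_j(e^{-\delta}\lambda_*)=0$.

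Otherwise, choose a rival $l'$ attaining $\chi^*_l$. Since $\chi^*_{l'}\ge\chi^*_l$, the top peak of $l'$ exceeds $M_j$. Some $\gamma\le1$ therefore gives a column of community $l'$ with peak $M_j$. The two columns have equal means on row community $k(l)$. All their other means are at most

$$M_j/(\chi_l\wedge\chi_{l'})\le e^{-\xi}\lambda_* .$$

Again $\Delta_j(e^{-\delta}\lambda_*)=0$, and Theorem 1(b) applies.

*Number of edges.* If $M_j\ge e^\xi\lambda_*$, Assumption 2 supplies at least $n/\log^pm$ rows with $\Omega_{ij}\ge e^{\xi/2}\lambda_*$. By Lemma A.1(i) and $\pi(t)\ge1/2$,

$$\pi(e^{\xi/2}\lambda_*)\ge\tfrac12\wedge n^{-1}e^{t\psi(\xi/2)}.$$

Multiplying these bounds and using Assumption 1 gives the stated expectation. ∎
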